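# How Large Must an Efficiently Learned Network Be? Optimal Lower Bounds from Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondelli and Montanari showed that, if random third-order tensors of rank $r\gg d^{3/2}$ are hard to decompose, then a random two-layer network with $r\ll d^2$ cubic units cannot be efficiently learned by a network of the same form and size. We determine how far this hardness extends to larger models of any form. We use a version of their assumption in which the weights are Gaussian and their first three moments are given.

To explain a constant fraction of the cubic part of the target, an efficient learner needs order $d^2$ hidden units, whatever their activations, norms and output weights. For arbitrary architectures described by $b=\Theta(d^3)$ bits, the best efficiently achievable relative error is $2^{-2b/\binom d3}+o(1)$. Both bounds are attained by algorithms that ignore the network structure.

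The main step is a search-to-decision reduction. If the weights are hard to recover, their third moment is computationally indistinguishable from a small perturbation of a Gaussian tensor.

## 1 Introduction and Main Results

Consider feature vectors $x\sim\mathsf N(0,I_d)$ and responses
$$y(x)=\sum_{i=1}^r\sigma(\langle w_i,x\rangle),\qquad \sigma(t)=c_0+c_1t+c_2t^2+c_3t^3,\quad c_3\ne0,$$
with independent weights $w_i\sim\mathsf N(0,I_d/d)$. The function $y$ is determined by the tensors $T^{(k)}=\sum_iw_i^{\otimes k}$, $k\le3$. A *learner* is a randomized polynomial-size circuit that receives these three tensors. In particular, it can generate its own samples.

The risk of a predictor is $\mathcal R(\hat y)=\mathbb E_x|y(x)-\hat y(x)|^2$. We compare it with
$$\mathcal R_0=6c_3^2r.$$
Up to a factor $1+o(1)$, this is the risk of the best polynomial of degree two. For $\sigma(t)=t^3-3t$, it is also the risk of the best constant.

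For unit-norm weights and $d^{3/2}\ll r\ll d^2$, Mondelli and Montanari [MM19] proved a conditional lower bound against students with $O(r)$ units, unit-norm weights and output weights equal to one. They show that a successful student contains a unit correlated with some $w_i$. This fails once output weights are allowed. Indeed, a third finite difference of $t\mapsto\langle v+tw_i,x\rangle^3$ reproduces $\langle w_i,x\rangle^3$ using four units arbitrarily close to any fixed $v$. Their argument therefore leaves open whether moderate overparameterization, or a different architecture, removes the difficulty.

We answer this question under the following assumption.

**Conjecture 1 (Hardness of Decomposition from Three Moments).** Fix $\delta,\epsilon>0$ and let $d^{3/2+\delta}\le r\le d^2$. No learner outputs, with probability at least $1/2$ for infinitely many $d$, a list of unit vectors containing some $u$ with $\max_i|\langle u,w_i\rangle|\ge\epsilon$.

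Put $N=\binom d3$.

**Theorem 1.** Assume Conjecture 1, and let $d^{3/2+\delta}\le r\le d^{O(1)}$ for some $\delta>0$. The following hold with high probability.

1. Suppose a learner outputs $u_1,\dots,u_R\in\mathbb R^d$. Then every predictor $\hat y(x)=\sum_{j\le R}\sigma_j(\langle u_j,x\rangle)$ with square-integrable terms satisfies
$$\mathcal R(\hat y)\ge\big(1-C_0R/d^2-o(1)\big)\mathcal R_0,$$
where $C_0$ is an absolute constant.
2. Suppose a learner outputs $b$ bits, from which a fixed polynomial-size circuit evaluates $\hat y$. Then
$$\mathcal R(\hat y)\ge\big(2^{-2b/N}-o(1)\big)\mathcal R_0.$$

The first bound is optimal up to the value of $C_0$, and the second up to the $o(1)$ term.

**Proposition 1.** Fix $\beta,\epsilon>0$. With high probability, polynomial-time learners achieve:

1. risk $o(\mathcal R_0)$ with $3d^2$ units, and risk at most $(1-c\beta)\mathcal R_0$ with $\beta d^2$ units when $\beta\le1$, where $c>0$ is absolute;
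2. risk at most $(2^{-2\beta}+\epsilon)\mathcal R_0$ with $\beta N$ bits.

**Remark 1.** With unlimited computation, $r$ units or $O(rd\log d)$ bits give negligible risk. For $r$ close to $d^{3/2}$, efficiency thus costs a factor of almost $\sqrt d$ in model size. The second bound is Shannon's distortion–rate function for a Gaussian source. An efficient learner compresses $y$ no better than a cubic polynomial with independent coefficients.

**Remark 2.** Conjecture 1 has the same threshold as the conjecture of [MM19], but we do not claim that it follows from theirs. Our weights are Gaussian rather than centered and normalized. The lower moments are part of the input, as in the problem formulation of [MSS16]. We also allow circuits, lists, and success for only infinitely many $d$. When $c_1c_2\neq0$, noiseless samples determine all three moments, so the conjecture just says that the weights are hard to recover from data.

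Section 3 shows that efficient estimators of polynomials in the weights cannot improve on low-degree polynomials in the moments. Section 4 uses this to resample the entries of $T^{(3)}$ one at a time, without any efficient test noticing. Section 5 deduces Theorem 1. The longer proofs are in the appendices.

### 1.1 Related Work

Random third-order tensors can be decomposed in polynomial time up to rank $d^{3/2}/\operatorname{polylog}d$ [GM15, MSS16], and in subexponential time beyond it [JMX26]. Wein [Wei23] proved a matching low-degree lower bound for a variant of the problem. Hardness of improper learning is known for ReLU networks with worst-case weights [LZZ24] or specially chosen input distributions [DV20]. In our model improper learning is easy, and the question is how large the output must be.

Pseudorandom objects cannot be efficiently compressed; see [BSW03]. However, $T^{(3)}$ is not pseudorandom: as noted in [Wei23], a degree-four statistic distinguishes such a tensor from a Gaussian one whenever $r\ll d^3$. Low-degree forms of a computational central limit theorem for tensors are studied in [KMW24, DK26]. We instead construct a perturbed Gaussian tensor that fools all polynomial-size tests, starting from a search assumption.

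The closest method we know is that of Nagda and Raghavendra [NR25]. They use noise operators and low-degree projections to derive the optimality of low-degree distinguishers from the planted clique conjecture; see also [HS24]. Section 3 adapts this strategy to tensor moments. We also use a triangular cumulant inversion in the spirit of [SW22], and Stein's method [CGS11].

## 2 Preliminaries

### 2.1 Notation and Computational Model

We may assume $\delta\le1/10$. Set
$$\rho=r/d^{3/2}\ge d^\delta,\qquad\theta=d^{-\delta/50}.$$
Constants $c,C$ may depend on fixed parameters, such as degrees, but not on $d$.

Let $W\in\mathbb R^{r\times d}$ have rows $W_i=\sqrt d\,w_i$. For a function $h$ of $W$, let $\|h\|$ be its $L^2$ norm. Let $h_j$ and $h_{\le j}$ be its components of Hermite degree $j$ and at most $j$. We write $H_a$ for the orthonormal Hermite polynomial with multi-index $a$. Define
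$$X_a=r^{-1/2}\sum_{i=1}^rH_a(W_i),\qquad a\in\mathcal I=\{a\in\mathbb N^d:1\le|a|\le3\}.$$
The vector $X$ and the three moments are affine functions of each other. We identify a function $h$ on $\mathbb R^{\mathcal I}$ with the function $h(X)$ of $W$. Its Hermite coefficients are invariant under permutations of the rows.

Circuits read polynomially many bits of each input. By the Carbery–Wright inequality [CW01], a sufficiently small perturbation, of size $2^{-\operatorname{poly}(d)}$, changes these bits with exponentially small probability. We therefore suppress rounding in linear changes of variables.

A sequence of functions $h$ on $\mathbb R^{\mathcal I}$ is *efficient* if $\|h\|\le d^{O(1)}$ and, for every $K$, randomized polynomial-size circuits approximate $h(X)$ within $d^{-K}$ in $L^2$. It is *tame* if it is $C^1$, and it and its partial derivatives are efficient and of polynomial growth, with common bounds. A statement about all efficient sequences holds uniformly over any family with common bounds, since we can select the worst member for each $d$.

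### 2.2 Tensor Decomposition

An accurate estimate of a moment of order at least four reveals a weight. We need the following version of the methods of [MSS16, SS17, HSS19], which tolerates arbitrary errors of small Frobenius norm. It is proved in Appendix A.

**Lemma 1.** Fix $k\ge4$, and let $m\le n\le m^{1.6}$. Let $x_i^l\sim\mathsf N(0,I_m/m)$ be independent, and put $M=\sum_{i\le n}x_i^1\otimes\dots\otimes x_i^k$. There is a polynomial-time algorithm with the following property, with high probability. Given any $\hat M$ with $\|\hat M-M\|_F^2=o(n)$, it outputs a list containing a unit vector $u$ with $\max_i|\langle u,x_i^2\rangle|\ge1/2$.

## 3 Efficient Estimators and Low-Degree Polynomials

Let $\mathcal P_\ell$ be the span of the monomials $X_{a_1}\cdots X_{a_j}$ with $\sum_i|a_i|\le\ell$. Let $\Pi_\ell$ be the orthogonal projection onto it. For a vector field $V$ on $\mathbb R^{\mathcal I}$, put
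$$\mathcal JV=\sum_{a\in\mathcal I}V_a(X)\nabla_WX_a.$$
The chain rule reads $\mathcal J\nabla h=\nabla_Wh$. The next lemma is unconditional, and is proved in Appendix B.

**Lemma 2.** Fix $\ell$, and let $p$ and all entries of $V$ belong to $\mathcal P_\ell$.

1. $\|\mathbb EV\|\le C\sqrt d\sum_{j=0}^\ell\rho^{-j/2}\|(\mathcal JV)_{\le3j+2}\|$.
2. For every $a$, $|\mathbb E\,\partial_ap|\le C\sqrt d\,\|p\|$. If $|a|=3$, then $|\mathbb E\,\partial_ap-\mathbb E[X_ap]|\le C\rho^{-1/2}\|p\|$.
3. The coefficients of $p$ are at most $d^C\|p\|$ in absolute value. In particular, $p$ is efficient if $\|p\|\le1$.

**Theorem 2 (Optimality of Low-Degree Estimators).** Assume Conjecture 1 and fix $\ell$. If $h$ is efficient and $\|h\|\le1$, then for all large $d$,
$$\|(h-\Pi_\ell h)_j\|\le\theta^{\ell-j}\qquad\text{for all }j\ge0.$$

Thus, if $Q$ is a polynomial of degree $j$ in the weights, no efficient estimator improves on the mean squared error of $\Pi_\ell Q$ by more than $C\theta^{\ell-j}\|Q\|^2$.

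The proof is in Appendix C. Starting from a violation, we average over added components and random projections. This isolates one entry of a moment of order at least four, and Lemma 1 applies.

## 4 A Computational Central Limit Theorem

For $r\ll d^2$, the law of $X$ is singular. Nevertheless, efficient functions can be integrated by parts as though it had a smooth density. For $\ell\ge3$, define $s_a\in\mathcal P_\ell$ by
$$\mathbb E[s_ap]=-\mathbb E\,\partial_ap\qquad\text{for all }p\in\mathcal P_\ell.$$
Lemma 2 gives
$$\|s_a\|\le C\sqrt d\quad(a\in\mathcal I),\qquad\|s_a+X_a\|\le C\rho^{-1/2}\quad(|a|=3).\tag{1}$$

**Theorem 3 (Integration by Parts).** Assume Conjecture 1. For every $K$ there is an $\ell$ such that every tame $g$ with $\|g\|\le1$ satisfies, for large $d$,
$$\max_{a\in\mathcal I}\big|\mathbb E[\partial_ag+s_ag]\big|\le d^{-K}.$$

It is essential that $\ell$ depends neither on the circuit size of $g$ nor on the polynomial bounding its gradient. We will apply the theorem to functions built from the $s_a$ themselves.

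**Theorem 4 (Computational Central Limit Theorem).** Assume Conjecture 1 and fix $K\ge1$. There is a random vector $Y\in\mathbb R^{\mathcal I}$, coupled with independent standard Gaussians $(Z_a)_{|a|=3}$, such that:

1. $\mathbb E(Y_a-Z_a)^2\le5d^{-\delta/2}$ whenever $|a|=3$;
2. every randomized polynomial-size circuit $f$ with values in $[0,1]$ satisfies $|\mathbb Ef(X)-\mathbb Ef(Y)|\le d^{-K}$ for large $d$.

These theorems are proved in Appendices D and E.

## 5 Generalization Error and Tensor Decomposition

Let $\mathcal I_0$ consist of the $N$ indices $a\in\{0,1\}^d$ with $|a|=3$. A superscript $0$ denotes restriction to $\mathcal I_0$. For $a\in\mathcal I_0$, the coefficient of $H_a(x)$ in $y$ is $\kappa X_a$, where
$$\kappa=6c_3\sqrt r\,d^{-3/2},\qquad\kappa^2N=(1+o(1))\mathcal R_0.$$
The other coefficients of degree three have expected total square $O(\kappa^2d^2)$. Any fixed number of coordinates of $X^0$ converge, uniformly and with all moments, to independent standard Gaussians. In particular, $\|X^0\|^2/N\to1$ in probability. This justifies the interpretation of $\mathcal R_0$ in Section 1.

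**Proof of Theorem 1.** We first record a consequence of Theorem 4. Let $\mathcal V\subset\mathbb R^N$ be deterministic, let $\Delta\le1$, and suppose that with high probability
$$\operatorname{dist}(Z^0,\mathcal V)^2\ge(\Delta-o(1))N.\tag{2}$$
Suppose that a polynomial-size circuit maps each input $z$ to a point $v(z)\in\mathcal V$, computed within distance one with high probability. Then, with high probability,
$$\|X^0-v(X)\|^2\ge(\Delta-o(1))N.\tag{3}$$
Indeed, fix $\epsilon>0$ and test whether $\|z^0-v(z)\|^2\le(\Delta-\epsilon)N$. Since $\mathbb E\|Y^0-Z^0\|^2=o(N)$, the test accepts $Y$ with probability $o(1)$. The same therefore holds for $X$.

*Part 1.* The coefficients on $\mathcal I_0$ of any function of $\langle u,x\rangle$ are proportional to $(u^a)_{a\in\mathcal I_0}$. Let $\mathcal V$ be the cone of linear combinations of $R$ such vectors. Let $v(z)$ be the projection of $z^0$ onto the span determined by the learner's output, computed in rational arithmetic. Bessel's inequality gives $\mathcal R(\hat y)\ge\kappa^2\|X^0-v(X)\|^2$.

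The cone $\mathcal V$ has a polynomial parametrization of degree four in $R(d+1)$ variables. By Warren's theorem [War68], the halfspaces $\{z:\langle v,z\rangle>0\}$, $v\in\mathcal V$, have VC dimension $O(Rd)$. The Gaussian measure of the symmetric difference of two such halfspaces is their angle divided by $\pi$. Haussler's packing bound [Hau95] thus covers the unit vectors of $\mathcal V$ by $(C/\epsilon)^{CRd}$ balls of radius $\epsilon$. Dudley's inequality and Gaussian concentration give, with high probability,
$$\sup_{v\in\mathcal V,\ \|v\|=1}\langle v,Z^0\rangle\le C\sqrt{Rd}.$$
Hence (2) holds with $\Delta=1-C_0R/d^2$, and (3) proves the claim.

*Part 2.* Clip every predictor to $[-d^C,d^C]$. For large $C$, with high probability this increases its $L^2$ distance from $y$ by $o(1)$. Let $\mathcal V$ consist of the coefficient vectors on $\mathcal I_0$ of the $2^b$ clipped predictors, divided by $\kappa$. The vector selected by the learner can be estimated by sampling.

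Put $\Delta=2^{-2b/N}$, and let $0<\epsilon<\Delta$. Outside an event of probability $o(1)$, the density at $Z^0$ is at most $(2\pi e)^{-N/2}e^{o(N)}$. A ball of squared radius $(\Delta-\epsilon)N$ has volume at most $(2\pi e(\Delta-\epsilon))^{N/2}$. The union of $2^b$ such balls therefore has probability at most
$$(1-\epsilon/\Delta)^{N/2}e^{o(N)}+o(1)=o(1).$$
This proves (2). Now apply (3) and Bessel's inequality. ∎

**Proof of Proposition 1.** Write the cubic monomials of $y$ that involve one of the first $m$ variables as $\sum_{b\le m}x_bq_b(x)$. Diagonalize each quadratic form $q_b$, and use
$$6st^2=(s+t)^3+(s-t)^3-2s^3.$$
This takes $m(2d+1)$ units. Another $d+1$ units fit any polynomial of degree two. The remaining risk is $((1-m/d)^3+o(1))\mathcal R_0$, which proves the first claim.

For the second claim, Shannon's theorem [CT06] gives a Gaussian quantizer with fixed block length, rate below $\beta$ and distortion below $2^{-2\beta}+\epsilon/2$. Apply it to consecutive blocks of $X^0$. Convergence of pairs of blocks and Chebyshev's inequality control the total distortion. Store the other $O(d^2)$ Hermite coefficients of $y$ with $O(\log d)$ bits each. ∎

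## A Decomposition from a Higher Moment: Proof of Lemma 1

**First step: properties of the components.** With high probability, all $\|x_i^l\|=1+o(1)$, and $\|\sum_ix_i^l(x_i^l)^{\mathsf T}\|_{\rm op}\le Cn/m$. For $l\ne l'$, the Gram matrix of the vectors $x_i^l\otimes x_i^{l'}$ is $I+o(1)$ in operator norm. This follows from [Ver12, Theorem 5.62], which bounds its expected deviation after normalization by $C\sqrt{n\log^3m}/m$. Adding tensor factors preserves this property, by the Schur product theorem.

Let $A_i=(x_i^1\otimes x_i^2)(x_i^3\otimes\dots\otimes x_i^{k-1})^{\mathsf T}$. Then $\|\sum A_iA_i^{\mathsf T}\|_{\rm op}\le2$ and $\|\sum A_i^{\mathsf T}A_i\|_{\rm op}\le Cn/m$. We claim that, with high probability,
$$\Big\|\sum_{i\ne j}\langle x_i^k,x_j^k\rangle A_i\otimes A_j^{\mathsf T}\Big\|_{\rm op}=o(1).\tag{4}$$

Condition on the $A_i$. Gaussian decoupling bounds the expected norm by a constant times that of $m^{-1}\sum_{t\le m}B_t\otimes(B_t')^{\mathsf T}$. Here $B_t,B_t'$ are independent copies of $\sum_ig_iA_i$, with standard Gaussian $g_i$. Both matrix variances of this sum are $O(n/m^2)$. The largest summand has norm $O(n\log m/m^2)$ in $L^2$. The matrix moment inequality of [Tro16] bounds the expectation by $C\sqrt{n\log m}/m+Cn\log^2m/m^2$, proving (4).

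**Second step: a sixth moment.** Fix a small constant $\eta>0$. Consider degree-$4k$ pseudo-expectations $\tilde{\mathbb E}$ over unit vectors $u^1,\dots,u^k$. Put
$$\Theta=n\,\tilde{\mathbb E}\big[(u^1\otimes u^2)\otimes(u^2\otimes u^3)\otimes(u^3\otimes u^1)\big],$$
viewed as a third-order tensor. By convex programming, find $\tilde{\mathbb E}$ such that
$$\|n\,\tilde{\mathbb E}[u^1\otimes\dots\otimes u^k]-\hat M\|_F^2\le\eta n,\qquad\|\Theta\|_F^2\le(1+\eta)n,$$
and all three unfoldings of $\Theta$ have operator norm at most $2$. The uniform distribution on the normalized components is feasible.

Let $\mu_i=\prod_{l<k}\langle x_i^l,u^l\rangle$. Since $\|M\|_F^2=(1+o(1))n$, the first constraint gives
$$\tilde{\mathbb E}\Big\langle\sum_i\mu_ix_i^k,u^k\Big\rangle\ge1-3\sqrt\eta.$$
Apply Cauchy–Schwarz, and bound the off-diagonal terms by (4). This yields $\tilde{\mathbb E}\sum_i\mu_i^2\ge1-C\sqrt\eta$. We can drop the factors with $l>3$, because $\|x_i^l\|^2\|u^l\|^2-\langle x_i^l,u^l\rangle^2$ is a sum of squares.

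Put $\alpha_i=x_i^1\otimes x_i^2$, $\beta_i=x_i^2\otimes x_i^3$ and $\gamma_i=x_i^3\otimes x_i^1$. Let $\Theta^*=\sum_i\alpha_i\otimes\beta_i\otimes\gamma_i$. We have shown that $\langle\Theta,\Theta^*\rangle\ge(1-C\sqrt\eta)n$. Hence $\|\Theta-\Theta^*\|_F^2\le C\sqrt\eta\,n$.

**Third step: rounding.** Write $\Theta(v)$ for contraction in the first mode. The Gram bounds give $\Theta^*(\alpha_i)=\beta_i\gamma_i^{\mathsf T}+o(1)$ and $\sum_i\|(\Theta-\Theta^*)(\alpha_i)\|_F^2\le C\sqrt\eta\,n$. Thus some $i$ satisfies
$$\|\Theta(\alpha_i)-\beta_i\gamma_i^{\mathsf T}\|_{\rm op}\le C\eta^{1/4}.$$

Write a standard Gaussian vector as $g=\lambda\alpha_i/\|\alpha_i\|+g^\perp$. The unfolding constraints and the matrix Gaussian series bound give $\mathbb E\|\Theta(g^\perp)\|_{\rm op}\le C\sqrt{\log m}$. Independently, $\lambda\ge C'\sqrt{\log m}$ with probability $m^{-O(1)}$, for any fixed $C'$.

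For small $\eta$ and large $C'$, the top left singular vector of $\Theta(g)$ is therefore within $1/10$ of $\pm\beta_i$ with probability $m^{-O(1)}$. Reshape it as a matrix and output that matrix's top left singular vector. Repeat polynomially many times. ∎

## B Polynomials in the Moments: Proof of Lemma 2

Number the rows of $W$ from zero. Define two tensors in $(\mathbb R^{\mathcal I})^{\otimes(j+1)}$. The first is $B_j=\mathbb E\nabla^jV(X)$, whose first index specifies the entry of $V$. The second is
$$A_j(a_0,\dots,a_j)=\frac{r^{(j+1)/2}}{|a_0|}\,\mathbb E\Big[\big\langle(\mathcal JV)_{\text{row }0},\nabla H_{a_0}(W_0)\big\rangle\prod_{i=1}^jH_{a_i}(W_i)\Big].$$

**First step: bounding $A_j$.** By symmetry, the rows $0,\dots,j$ can be replaced by any row followed by an increasing list of other rows. There are at least $cr^{j+1}$ choices. The resulting matrix-valued test functions are orthogonal across all choices of rows and multi-indices. They have squared norm $|a_0|$ and degree at most $3j+2$. Bessel's inequality gives
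$$\|A_j\|\le C\|(\mathcal JV)_{\le3j+2}\|.\tag{5}$$

**Second step: expressing $A$ through $B$.** Consider the formal power series in $t\in\mathbb R^{\mathcal I}$
$$V(z)=v\,e^{\langle t,z\rangle}\big/\mathbb Ee^{\langle t,X\rangle}.$$
As $v$ varies, its coefficients span all polynomial vector fields. For this series, $B_j=v\otimes t^{\otimes j}$.

Put $H_t=\sum_at_aH_a$ and $E_t=e^{H_t/\sqrt r}/\mathbb Ee^{H_t/\sqrt r}$. Independence of the rows gives $A_j=\Psi_t(v)\otimes\Phi_t^{\otimes j}$, where
$$\Phi_t(a)=\sqrt r\,\mathbb E[H_aE_t],\qquad\Psi_t(v)(a)=|a|^{-1}\mathbb E[\langle\nabla H_a,\nabla H_v\rangle E_t].$$
The leading terms are $t$ and $v$. In either series, the term with $q$ inputs, counting $v$, equals $r^{-(q-1)/2}$ times a constant multiple of a joint cumulant. It extends to a linear map $(\mathbb R^{\mathcal I})^{\otimes q}\to\mathbb R^{\mathcal I}$.

Identify the coordinates of degree $k$ with symmetric $k$-tensors over $\mathbb R^d$. Consider the block of this map from degrees $k_1,\dots,k_q$ to degree $k$. By Wick's formula, the cumulant is a bounded linear combination of pairings, none of which pairs two indices of the same Hermite factor. Each output index is therefore paired with an input index. The remaining input indices undergo $(\sum k_i-k)/2$ partial traces. A partial trace has operator norm $\sqrt d$, so the block has norm at most
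$$Cr^{-(q-1)/2}d^{(\sum k_i-k)/4}.$$

Let $\|\cdot\|_*$ be the Euclidean norm after multiplying coordinate $a$ by $d^{(|a|-3)/4}$ in each tensor factor. In this norm, the last bound becomes $C\rho^{-(q-1)/2}$. Taking tensor products and comparing coefficients, we obtain for every polynomial field
$$A_j=B_j+\sum_{j'>j}\mathcal T_{jj'}B_{j'},\qquad\|\mathcal T_{jj'}\|_{*\to*}\le C\rho^{-(j'-j)/2}.$$

**Third step: inversion.** For the fields in the lemma, $B_j=0$ when $j>\ell$. Back substitution gives
$$\|B_j-A_j\|_*\le C\sum_{j'=j+1}^\ell\rho^{-(j'-j)/2}\|A_{j'}\|_*.\tag{6}$$
The weights lie between $d^{-1/2}$ and $1$. Thus (5) and (6), with $j=0$, prove part 1.

For $V=\nabla p$, we have $\|\mathcal JV\|\le\sqrt\ell\,\|p\|$. Gaussian integration by parts gives $A_0(a)=\mathbb E[X_ap]$. Coordinates of degree three have weight one, so part 2 follows.

The same inequalities bound every $\mathbb E\nabla^jp$ by $d^C\|p\|$. These expectations determine the coefficients of $p$, in decreasing order of degree, through bounded moments of $X$. This proves part 3. ∎

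## C Optimality of Low-Degree Estimators: Proof of Theorem 2

Call a multi-index in $\mathbb N^{r\times d}$ *light* if each of its rows has sum at most three. Let $\Lambda$ be the projection onto the Hermite polynomials with light indices. Call $n$ a *dominant degree* of $h$ if it maximizes $\theta^n\|h_n\|$.

**Lemma 3.** Assume Conjecture 1. Let $h$ be efficient with $\|h\|\le1$. Suppose that $n=O(1)$ is a dominant degree and $\|h_n\|\ge d^{-O(1)}$. Then, for large $d$,
$$\|h_n-\Lambda h_n\|\le\|h_n\|/10.$$

**Proof.** Suppose the conclusion fails infinitely often. Along a subsequence, $n$ is fixed, and so is some $k\in[4,n]$ such that indices having a row of sum $k$ carry a constant fraction of $\|h_n\|^2$. Set
$$L=\lceil d^{\delta/4}\rceil,\qquad D=dL,\qquad r'=\lceil d^{3/2+\delta/2}\rceil.$$
Then $r'=o(r)$ and $D^{3/2+\delta/10}\le r'\le D^{1.55}$. We will contradict Conjecture 1 for a standard Gaussian matrix $W'\in\mathbb R^{r'\times D}$.

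Write a multi-index as $(\eta,\beta)$, where $\eta$ consists of its first $r'$ rows. For $a\in\mathbb N^d$ with $|a|=k$, and $|\beta|=n-k$, let $c_{a,\beta}$ be the Hermite coefficient $\hat h(\eta,\beta)$ when the only nonzero row of $\eta$ equals $a$.

Take an index of degree $n$ with a row of sum $k$. A random permutation puts that row among the first $r'$, and all other nonzero rows outside them, with probability at least $r'/2r$. Row symmetry therefore gives
$$\sum_{a,\beta}r'c_{a,\beta}^2\ge c\,\frac{r'}r\|h_n\|^2.\tag{7}$$

**First step: the estimator.** Index the columns of $W'$ by $[d]\times[L]$. For uniform signs $\xi_{bl}$, define
$$W^\xi_{ib}=L^{-1/2}\sum_l\xi_{bl}W'_{i,(b,l)}.$$
Append $r-r'$ fresh Gaussian rows $W''$. The matrix $(W^\xi,W'')$ has the law of $W$. Its first three moments can be computed from $\xi$, $W''$ and the first three moments of $W'$.

For each pair $(a,\beta)$, let $S=\{(b,l):l\le a_b\}$ and $\xi^S=\prod_{s\in S}\xi_s$. Put
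$$F_{a,\beta}(W')=\mathbb E_{\xi,W''}\big[\xi^SH_\beta(W'')\,h(W^\xi,W'')\big]=\sum_\eta\hat h(\eta,\beta)\,\Gamma_\eta,$$
where $\Gamma_\eta=\mathbb E_\xi[\xi^SH_\eta(W^\xi)]$. After truncating $H_\beta$, sampling computes $F_{a,\beta}$ to any inverse-polynomial accuracy in $L^2$.

**Second step: the functions $\Gamma_\eta$.** Take an independent copy $\xi'$, and put $\omega_{bl}=\xi_{bl}\xi'_{bl}$. Corresponding entries of $W^\xi$ and $W^{\xi'}$ in column $b$ have correlation $\bar\omega_b=L^{-1}\sum_l\omega_{bl}$. Hence the $\Gamma_\eta$ are orthogonal, and
$$\|\Gamma_\eta\|^2=\mathbb E\Big[\omega^S\prod_b\bar\omega_b^{\,n_b}\Big],$$
where $n_b$ is the sum of column $b$ of $\eta$. This has three consequences.

- $\Gamma_\eta=0$ unless $n_b\ge a_b$ for all $b$.
- If $|\eta|=j$, then $\|\Gamma_\eta\|^2\le C_jL^{-(j+k)/2}$. Indeed, a nonzero term of the expansion uses each index of $S$ once and pairs the remaining $j-k$ indices.
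- For fixed $j_0$ and all $|\eta|\ge j_0$, we have $\|\Gamma_\eta\|^2\le C_{j_0}L^{-j_0/2}$. This uses $|\bar\omega_b|\le1$ and Khintchine's inequality.

If the only nonzero row of $\eta$ is row $i$, equal to $a$, the Hermite addition formula gives $\Gamma_\eta=\sqrt{a!}\,L^{-k/2}\prod_{s\in S}W'_{is}$. Thus
$$F_{a,\beta}=c_{a,\beta}\sqrt{a!}\,L^{-k/2}\sum_{i\le r'}\prod_{s\in S}W'_{is}+E_{a,\beta},\tag{8}$$
where $E_{a,\beta}$ collects the other indices $\eta$.

**Third step: the error is small.** Put $\Sigma=L^{-k}(r'/r)\|h_n\|^2$, so that $\Sigma\ge d^{-O(1)}$. By (7), the squared norms of the main terms in (8) sum to at least $c\Sigma$. We bound $\sum_{a,\beta}\|E_{a,\beta}\|^2$ according to $j=|\eta|$.

- If $j=k$, then $\eta$ determines $a$ and has at least two nonzero rows. By row symmetry, these indices contribute at most $CL^{-k}(r'/r)^2\|h_n\|^2=o(\Sigma)$.
- If $k<j<j_0$, each $\eta$ contributes for a bounded number of $a$. By row symmetry and dominance, the contribution is at most
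$$CL^{-(j+k)/2}\frac{r'}r\|h_{n+j-k}\|^2\le C\Sigma\,(\theta^{-2}L^{-1/2})^{j-k}=o(\Sigma).$$
- All $j\ge j_0$ together contribute at most $Cd^kL^{-j_0/2}$. This is $o(\Sigma)$ for a sufficiently large constant $j_0$.

There are polynomially many pairs $(a,\beta)$. Hence, for some pair, the main term has at least inverse-polynomial norm and the error is smaller by a factor $o(1)$. Hardwire this pair and its coefficient. We obtain a polynomial-size circuit estimating $\sum_i\prod_{s\in S}W'_{is}$ with mean squared error $o(r')$.

By permuting columns, the same circuit estimates every entry of the $k$-th moment with distinct indices. Select $k$ disjoint blocks of $m=\lfloor D/k\rfloor$ columns, and apply Markov's inequality and Lemma 1. With high probability, the resulting list contains a vector with correlation at least $1/(3\sqrt k)$ with a row of $W'/\sqrt D$. This contradicts Conjecture 1. ∎

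**Proof of Theorem 2.** Replace $h$ by $h-\Pi_\ell h$, which is efficient by Lemma 2. Let $n$ be a dominant degree. If the theorem fails, then $\theta^n\|h_n\|>\theta^\ell$. Thus $n<\ell$, and Lemma 3 applies to $h$.

There is a $p\in\mathcal P_n$ with $\Lambda p=\Lambda h_n$. To see this, note that the row-symmetric light functions of degree at most $n$ are spanned by
$$\sum_{i_1,\dots,i_j\text{ distinct}}H_{a_1}(W_{i_1})\cdots H_{a_j}(W_{i_j}),\qquad a_s\in\mathcal I,\quad\sum_s|a_s|\le n.$$
This sum differs from $r^{j/2}X_{a_1}\cdots X_{a_j}$ by terms of degree at most $n$, each involving fewer than $j$ rows. Apply $\Lambda$ and induct on $j$.

Lemma 3 also applies to $p/\|p\|$. A dominant degree of $p$ must therefore have a nonzero light part, so it equals $n$. It follows that $\|p_n-\Lambda p_n\|\le\|p_n\|/10$ and $\|p_n\|\le2\|h_n\|$. Dominance for both functions now gives
$$\langle h,p\rangle\ge\|h_n\|^2\Big(\frac{99}{100}-\frac2{100}-2\sum_{j\ge1}\theta^{2j}\Big)>0.$$
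This contradicts $h\perp\mathcal P_\ell$. ∎

## D Integration by Parts: Proof of Theorem 3

Put $h=g-\Pi_\ell g$. By the definition of $s_a$,
$$\mathbb E[\partial_ag+s_ag]=\mathbb E\,\partial_ah.$$
The function $h$ is tame. Choose another degree $\ell'$, which may depend on $g$, and set $V=\Pi_{\ell'}\nabla h$. Then $\mathbb EV=\mathbb E\nabla h$ and
$$\mathcal JV=\nabla_Wh+\mathcal J(V-\nabla h).$$

Differentiation lowers Hermite degree by one. Theorem 2 therefore gives
$$\|(\nabla_Wh)_{\le3j+2}\|\le C\theta^{\ell-3j-3}.$$
The operator $\mathcal J$ multiplies by polynomials of degree at most two. By hypercontractivity, and by Theorem 2 applied to each partial derivative of $h$,
$$\|(\mathcal J(V-\nabla h))_{\le3j+2}\|\le Cd^{C_1}\|(V-\nabla h)_{\le3j+4}\|\le Cd^{C_2}\theta^{\ell'-3j-4}.$$
The exponents $C_1,C_2$ do not depend on $\ell'$ or $j$.

Since $\rho^{-1/2}\le\theta^3$, part 1 of Lemma 2 yields
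$$\|\mathbb E\nabla h\|\le C\sqrt d\,\big(\theta^{\ell-3}+d^{C_2}\theta^{\ell'-4}\big).$$
Choose $\ell$, depending only on $K$ and $\delta$, so that the first term is $o(d^{-K})$. Then choose $\ell'$ to do the same for the second. ∎

## E Resampling the Tensor: Proof of Theorem 4

**First step: very small noise is undetectable.** Let $G$ be standard Gaussian in $\mathbb R^{\mathcal I}$, and let $f_t(z)=\mathbb Ef(z+tG)$. For a sufficiently large polynomial $B$, the rounding observation of Section 2.1 gives
$$|\mathbb Ef(X)-\mathbb Ef_{2^{-B}}(X)|=o(d^{-K}).$$
For $2^{-B}\le t\le1$, define
$$g_{a,t}(z)=t^2\partial_af_t(z)=t\,\mathbb E[G_af(z+tG)].$$
Then $|g_{a,t}|\le t$ and
$$\partial_bg_{a,t}(z)=\mathbb E[(G_aG_b-\mathbf 1_{a=b})f(z+tG)].$$
These formulas show that the family is tame with common bounds, even for exponentially small $t$.

For any fixed $K'$, Theorem 3 and (1) give $|\mathbb E\,\partial_ag_{a,t}|\le C\sqrt d\,t+d^{-K'}$. By the heat equation,
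$$\Big|\frac{\rm d}{{\rm d}t}\mathbb Ef_t(X)\Big|=\frac1t\Big|\sum_a\mathbb E\,\partial_ag_{a,t}\Big|\le Cd^{7/2}+\frac{d^{3-K'}}t.$$
Integrate from $2^{-B}$ to $\tau=d^{-K-5}$. The second term contributes at most $Bd^{3-K'}$. Taking $K'$ large, we conclude that
$$|\mathbb Ef(X)-\mathbb Ef_\tau(X)|=o(d^{-K}).\tag{9}$$

**Second step: construction of $Y$.** Fix the polynomials $s_a$ given by Theorem 3 with exponent $K+4$. Put $\zeta=d^{-\delta/4}$. Fix an explicit smooth cutoff $\chi$ with bounded derivatives, such that $|\chi|\le2$ and $\chi(t)=t$ on $[-1,1]$. For $|a|=3$, define
$$u_a(z)=\zeta\,\chi\big(\zeta^{-1}(s_a(\tilde z)+\tilde z_a)\big),\qquad\tilde z_b=d\,\chi(z_b/d).$$
Then $|u_a|\le2\zeta$, and the derivatives of $u_a$ of each fixed order are bounded by $d^{O(1)}$. By (1) and hypercontractivity, the cutoffs are active at $X$ with probability $d^{-\omega(1)}$. Hence
$$\|u_a-X_a-s_a\|=d^{-\omega(1)}.\tag{10}$$

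Let $P_a$ be the Markov operator that resamples coordinate $a$ from the density
$$q_a(t\mid z_{-a})\propto\exp\Big(-\frac{t^2}2+\int_0^tu_a(t',z_{-a})\,{\rm d}t'\Big).$$
Starting from $X$, resample each coordinate of degree three once, in a fixed order $a_1,\dots,a_m$. Call the result $Y'$, and set $Y=Y'+\tau G$.

For every $z_{-a}$, the relative Fisher information of $q_a$ with respect to $\mathsf N(0,1)$ is at most $4\zeta^2$. The Gaussian logarithmic Sobolev and transportation inequalities bound the squared Wasserstein distance by the same quantity. Generate each new coordinate by quantile coupling from a fresh Gaussian $Z_a$. The $Z_a$ are independent, and
$$\mathbb E(Y_a-Z_a)^2\le4\zeta^2+\tau^2.$$
This proves part 1.

**Third step: resampling is undetectable.** Define $g^{(m+1)}=f_\tau$ and $g^{(j)}=P_{a_j}g^{(j+1)}$. Then
$$\mathbb Ef_\tau(X)-\mathbb Ef(Y)=\sum_{j=1}^m\mathbb E\big[(g^{(j+1)}-P_{a_j}g^{(j+1)})(X)\big].\tag{11}$$
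Every expectation on the right is under the original law of $X$.

Each $g^{(j)}$ takes values in $[0,1]$. It can be evaluated to inverse-polynomial accuracy by sampling the remaining steps. It is an integral of $f_\tau$ against a product of at most $d^3$ of the densities $q_a$. Differentiating under the integral bounds its first two derivatives by $d^{O(1)}$, uniformly in $j$.

Fix one summand of (11), and write $g=g^{(j+1)}$ and $a=a_j$. Suppress the coordinates $z_{-a}$, and note that $P_ag$ does not depend on $z_a$. Define
$$\phi(z)=\frac1{q_a(z_a)}\int_{-\infty}^{z_a}\big(g(t)-P_ag\big)q_a(t)\,{\rm d}t.$$
This function solves the Stein equation
$$\partial_a\phi+(u_a-z_a)\phi=g-P_ag.$$

The integral over the whole line is zero. For $t\ge z_a\ge0$,
$$\frac{q_a(t)}{q_a(z_a)}\le\exp\Big(-\frac{(t-z_a)^2}2+2\zeta(t-z_a)\Big),$$
and the symmetric bound holds for $t\le z_a\le0$. Thus $|\phi|\le C$. The same estimates bound its first two derivatives by $d^{O(1)}(1+|z_a|)^2$. Quadrature and finite differences now show that $\phi$ is tame.

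By Theorem 3 and (10), each summand in (11) is $O(d^{-K-4})$. There are at most $d^3$ summands. Together with (9), this proves part 2. ∎
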